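# The Price of One-Size-Fits-All Randomness in Paper Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Conferences randomize paper assignments for several reasons, and each reason suggests its own measure of randomness. We ask how much quality one assignment must give up to compete with the best assignment for every measure at once. Our main result is that the quality costs of different guarantees approximately add. Given any $k$ feasible assignments, one linear program returns an assignment that is within a factor $O(1/\varepsilon)$ of the best of them in every symmetric norm of the assignment probabilities. Its quality loss is at most the sum of their losses plus an $\varepsilon$ fraction of the maximum quality. The last term vanishes if the inputs leave an $\varepsilon$ fraction of every reviewer's capacity unused. The factor does not depend on $k$ or on the size of the conference, and it is optimal up to a constant.

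We deduce that the worst-case price of a single assignment is a staircase. Fix a relative quality level $\eta$ and allow $\alpha$ times the corresponding loss, where $k<\alpha<k+1\le 1/(1-\eta)$ for an integer $k\ge1$. The best simultaneous ratio for all symmetric norms is then $\Theta(D^{1/(k+1)})$, where $D$ is the number of reviewers divided by the number of reviews per paper.

## 1 Introduction

Large conferences choose reviewers by optimization. There are $n_p$ papers, each needing $\ell_p$ reviews, and $n_r$ reviewers, each accepting at most $\ell_r$ papers. A score $S_{p,r}\ge0$ estimates how well reviewer $r$ suits paper $p$. A randomized assignment is described by its marginal probabilities, which form a point of the polytope (assumed nonempty)

$$X=\Big\{x\in[0,1]^{n_p\times n_r}:\ \sum_r x_{p,r}=\ell_p\ \ \forall p,\quad \sum_p x_{p,r}\le \ell_r\ \ \forall r\Big\}.$$

Its **quality** is $\mathrm{Quality}(x)=\sum_{p,r}S_{p,r}x_{p,r}$. We write $M$ for the maximum quality and $\mathrm{Loss}(x)=M-\mathrm{Quality}(x)$.

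Organizers accept some loss because randomness hinders collusion [2] and makes counterfactual evaluation possible [3]. Probability Limited Randomized Assignment (PLRA) [2] maximizes quality subject to a cap $x_{p,r}\le Q$. Xu, Jecmen, Song and Fang [1] observed that a cap captures only one aspect of randomness. They considered five metrics and proposed Perturbed Maximization (PM) as a one-size-fits-all method. PM maximizes $\sum S_{p,r}f(x_{p,r})$ for a concave $f$, under the same cap. They proved that, under suitable conditions, it dominates PLRA on two classes of similarity matrices.

However, fitting every metric is a stronger requirement than beating PLRA. The natural benchmark for a metric is its *specialist*: the assignment that optimizes that metric alone at the chosen quality. This raises a basic question.

> If one randomness guarantee costs $\Delta_1$ in quality and another costs $\Delta_2$, what does it cost to have both?

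Averaging the two specialists does not answer it, because the average keeps half of every large entry of either one. Their entrywise minimum may be zero. They also compete for the same reviewers, so we cannot choose between them paper by paper.

In this work, we answer the question for arbitrary similarity matrices. We make the following contributions. **(1).** We give a linear program that merges any number of assignments. It loses a factor $O(1/\varepsilon)$ in every symmetric norm, and its quality loss is at most the sum of the input losses plus $\varepsilon M$ (Section 4). **(2).** We derive the worst-case trade-off between loss and simultaneous approximation. Against specialists of loss $\Delta$, with an allowance of $M/4$, a constant ratio needs a further loss of $\Theta(\log(n_r/\ell_p))\,\Delta$ for all symmetric norms, but only $\Theta(\sqrt{\log(n_pn_r)})\,\Delta$ for all $L_q$ norms (Section 5). **(3).** We show that both the sum of the losses and the factor $1/\varepsilon$ are necessary (Section 5). **(4).** For inputs that leave spare reviewer capacity, we extend merging to the three metrics of [1] that are not symmetric norms, at a larger loss (Section 5).

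## 2 Related Work

The closest work is [1]. Besides comparing PM with PLRA, its appendix shows how pair-dependent perturbations optimize one chosen metric at a time. Cui et al. [4] extend PM with diversity and anti-collusion terms and make it scale to very large conferences. Neither paper bounds the performance of one assignment against all specialists on general instances.

Two other lines of work are relevant. The first studies sets that contain an exact minimizer of all symmetric convex functions, called a least majorized element. Such an element exists for the flows on the arcs at a single node [5], and more generally for polyhedra with submodular structure [6, 7]. These results apply to reviewer loads. Our metrics depend on all the pair probabilities, for which Theorem 4 gives a polynomial gap.

The second line studies approximate simultaneous optimization [8, 9, 10]. We borrow its plan of choosing a few specialists on a geometric grid and combining them. There, solutions are typically combined by averaging (for concave utilities) or by taking unions (for facility sets). When no combining operation is available, one keeps a portfolio of solutions; for covering polyhedra, every single solution can be off by the square root of the dimension [11]. Our main contribution is a combining operation for assignments. It is related in spirit to the matching composition lemma [12], which combines matchings from different weight ranges with a $1-\varepsilon$ loss in weight. We must also control the sizes of the entries, and our proof works with dual prices.

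## 3 Metrics for Randomness and Problem Statement

We write $e=(p,r)$ for a pair and $z_+=\max\{z,0\}$. Put $m=n_pn_r$, $N=n_p\ell_p$ and $D=n_r/\ell_p$. Every assignment has total mass $N$ and average entry $1/D$. Let $X_\varepsilon\subseteq X$ consist of the assignments in which every reviewer has load at most $(1-\varepsilon)\ell_r$.

The five metrics of [1] are:

- $\mathrm{Maxprob}(x)=\|x\|_\infty$, $\mathrm{L2Norm}(x)=\|x\|_2$ and $\mathrm{AvgMaxp}(x)=\frac1{n_p}\sum_p\max_r x_{p,r}$, which should be small;
- $\mathrm{Entropy}(x)=-\sum_e x_e\ln x_e$ and $\mathrm{Support}(x)=|\{e:x_e>0\}|$, which should be large.

The first two are **symmetric norms**, that is, norms on $\mathbb R^m$ invariant under permutations and sign changes. Another example is $\mathrm{Top}_j(x)$, the sum of the $j$ largest entries. It is the largest expected number of successes for colluders who target $j$ pairs. Organizers do not know $j$, so they would like to control every $\mathrm{Top}_j$.

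PM can be far from a specialist even on a single norm.

**Example 1.** Take papers and reviewers $0,\dots,n$ with $\ell_p=\ell_r=1$. Let $S_{0,0}=1$, let $S_{i,i}=n^{-2}$ for $i\ge1$, and let all other scores be zero. For every strictly increasing $f$ and feasible $Q$, PM sets all diagonal entries to $Q$. This includes PLRA. Keeping half of the maximum quality therefore forces $\mathrm{L2Norm}\ge\sqrt n/2$. Yet we can match paper $0$ to reviewer $0$ and match the rest uniformly. This gives quality at least $(1-1/n)M$ and $\mathrm{L2Norm}=\sqrt2$.

We control all norms through one family of functions.

**Definition 3.1 (Excess).** For $t\ge0$, let $\mathrm{Excess}_t(x)=\sum_e(x_e-t)_+$.

We use two standard facts about nonnegative vectors. First,

$$\mathrm{Top}_j(x)=\min_{t\ge0}\{jt+\mathrm{Excess}_t(x)\}.\tag{1}$$

Second, if $\mathrm{Top}_j(x)\le C\,\mathrm{Top}_j(y)$ for all $j$, then $\|x\|\le C\|y\|$ for every symmetric norm. This is Ky Fan's dominance theorem [13].

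**Lemma 3.1.** *Let $x,y\in X$, $C\ge1$ and $t_0\ge0$. Suppose that $\mathrm{Excess}_t(x)\le C\,\mathrm{Excess}_t(y)$ for all $t\ge t_0$. Then, for every symmetric norm and every $1<q<\infty$,*

$$\mathrm{Maxprob}(x)\le\max\{\mathrm{Maxprob}(y),t_0\},\qquad \|x\|\le(C+Dt_0)\|y\|,\qquad \|x\|_q\le(C^{1/q}+Dt_0)\|y\|_q.$$

**Proof of Lemma 3.1:** The first bound holds because $\mathrm{Excess}_t(y)=0$ for $t\ge\mathrm{Maxprob}(y)$.

The vector $x'=(x-t_0)_+$ satisfies $\mathrm{Excess}_t(x')\le C\,\mathrm{Excess}_t(y)$ for all $t\ge0$. The two facts above give $\|x'\|\le C\|y\|$. The identity $\|z\|_q^q=q(q-1)\int_0^\infty t^{q-2}\mathrm{Excess}_t(z)\,dt$ gives $\|x'\|_q\le C^{1/q}\|y\|_q$.

Finally, $x\le x'+t_0\mathbf 1$, and averaging $y$ over all permutations shows that $\|\mathbf 1\|\le D\|y\|$. ∎

**Problem statement.** Let $Y_\Delta=\{y\in X:\mathrm{Loss}(y)\le\Delta\}$. An assignment $x$ has **ratio** $\rho$ against a set $Y$, for a class of norms, if $\|x\|\le\rho\min_{y\in Y}\|y\|$ for every norm in the class. We want $x$ to have a small loss and a small ratio against $Y_\Delta$.

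## 4 Merging Assignments

Our algorithm bounds the excess at every threshold by a multiple of the best excess among the inputs.

> **Algorithm 1: Merge.** Given $y^1,\dots,y^k\in X$, a factor $C$ and a threshold $t_0$:
>
> (1) Let $H(t)=\min_i\mathrm{Excess}_t(y^i)$.
>
> (2) Let $T$ consist of $t_0$, $1$, and all entries of the inputs that are at least $t_0$.
>
> (3) Return a maximizer of $\mathrm{Quality}(x)$ subject to $x\in X$ and $\mathrm{Excess}_t(x)\le C\,H(t)$ for all $t\in T$.

Step (3) is a linear program of polynomial size. It is not evident that it is feasible, and the next theorem shows that it even has a solution of small loss.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $y^1,\dots,y^k\in X$. In both cases below, Algorithm 1 returns $x\in X$ with $\mathrm{Excess}_t(x)\le C\min_i\mathrm{Excess}_t(y^i)$ for all $t\ge t_0$.*

*(a) If every $y^i$ lies in $X_\varepsilon$, take $C=2/\varepsilon$ and $t_0=0$. Then $\mathrm{Loss}(x)\le\sum_i\mathrm{Loss}(y^i)$.*

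*(b) For arbitrary inputs, take $C=10/\varepsilon$ and $t_0=2/D$. Then $\mathrm{Loss}(x)\le\sum_i\mathrm{Loss}(y^i)+\varepsilon M$.*

By Lemma 3.1, in both cases

$$\|x\|\le\frac{12}{\varepsilon}\min_i\|y^i\|\quad\text{for every symmetric norm.}\tag{2}$$

For L2Norm the factor is only $O(\varepsilon^{-1/2})$. Nothing is lost in Maxprob, except in case (b) when the best input is already below twice the uniform probability.

The proof is deferred to Appendix A.1. Its idea is as follows. Lagrange multipliers turn the constraints into a convex penalty, which shifts the dual price of each paper and reviewer. We bound the shifts of size about $s$ using the input that is best at a threshold determined by $s$. All inputs have the same row sums, so these bounds can be integrated over $s$ with no factor depending on $k$.

## 5 Theoretical Analysis

We first merge $k$ well-chosen specialists.

**Theorem 2.** *For every instance, $\Delta\ge0$, integer $k\ge1$ and $\varepsilon\in(0,1)$, each of the following ratios against $Y_\Delta$ is achieved by some $x\in X$ with $\mathrm{Loss}(x)\le k\Delta+\varepsilon M$:*

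*(a) $2D^{1/(k+1)}+10/\varepsilon$ for all symmetric norms;*

*(b) $(12/\varepsilon)\,m^{3/k^2}$ for all $L_q$ norms, $1\le q\le\infty$.*

*Against $Y_\Delta\cap X_\varepsilon$, if it is nonempty, the same ratios are achieved with loss at most $k\Delta$.*

The proof is in Appendix A.2. The assignment in (a) is found by solving $O(k)$ linear programs.

Taking $\Delta=0$ and $k$ large shows that every instance has an assignment of quality at least $(1-\varepsilon)M$ with ratio $O(1/\varepsilon)$ against all maximum-quality assignments.

The dependence on $k$ is already tight on block matrices that model disjoint subject areas.

**Theorem 3.** *For all integers $k\ge1$ and $w\ge2$, there are instances with $M=k+1$, $\ell_p=1$, $\ell_r=2$ and $n_p\le n_r$ on which every $x\in X$ with $\mathrm{Loss}(x)\le\alpha<k+1$ has the following ratio against $Y_1\cap X_{1/2}$:*

*(a) at least $\big(1-\frac{\alpha}{k+1}\big)\frac w3$ for the $\mathrm{Top}_j$ norms, on an instance with $n_r\le2w^{k+1}$;*

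*(b) at least $\big(1-\frac{\alpha}{k+1}\big)\frac w5$ for the $L_q$ norms, on an instance with $n_r\le2w^{(k+1)^2}$.*

The proof, in Appendix A.3, uses only $k+1$ competitors, each of loss $1$. So the sum of the losses in Theorem 1 cannot be multiplied by any constant below one.

We now express these bounds in the relative-quality terms of [1]. For an instance, consider the best ratio for all symmetric norms that an assignment of quality at least $\eta'M$ achieves against all assignments of quality at least $\eta M$. Let $\mathrm{Price}(\eta,\eta',D)$ be its supremum over instances with $n_r/\ell_p\le D$.

**Corollary 5.1.** *Fix $0\le\eta'<\eta<1$ and put $\alpha=\frac{1-\eta'}{1-\eta}$. If $k<\alpha<k+1\le\frac1{1-\eta}$ for an integer $k\ge1$, then*

$$\mathrm{Price}(\eta,\eta',D)=\Theta\big(D^{1/(k+1)}\big)\quad\text{as }D\to\infty,$$

*with constants depending on $\eta$ and $\eta'$.*

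**Proof of Corollary 5.1:** For the upper bound, use Theorem 2(a) with $\Delta=(1-\eta)M$ and $\varepsilon=(\alpha-k)(1-\eta)$. For the lower bound, use Theorem 3(a) with $w=\lfloor(D/2)^{1/(k+1)}\rfloor$. Add a nonnegative constant to all scores so that $M=1/(1-\eta)$. Losses do not change, and the two quality levels correspond to losses $1$ and $\alpha$. ∎

For example, against specialists at 99% quality, the price is of order $D^{1/2}$ at 98.5%, $D^{1/3}$ at 97.5%, and $D^{1/4}$ at 96.5%.

For a constant ratio, Theorem 2 with $\varepsilon=1/4$ needs $k=O(\log D)$ for symmetric norms and $k=O(\sqrt{\log m})$ for $L_q$ norms. Both orders are necessary. To see this, apply Theorem 3 with $\Delta=1$, a large constant $w$, and $\alpha=\frac{k+1}2=\frac{k+1}4\Delta+\frac M4$.

Next we show that the factor $1/\varepsilon$ is needed, even for two inputs of zero loss.

**Theorem 4.** *Let $4\le d\le h$ be integers and let $\varepsilon=1/(h+1)$. There are an instance with scores in $\{0,1\}$ and $n_r=O(h^3)$, an index $j$, and zero-loss assignments $y^1,y^2\in X_\varepsilon$ with $\mathrm{Maxprob}(y^2)=1/d$, such that every $x\in X$ with $\mathrm{Loss}(x)\le\varepsilon M/4$ and $\mathrm{Maxprob}(x)\le1/4$ satisfies*

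$$\mathrm{Top}_j(x)\ge\frac h{16}\,\mathrm{Top}_j(y^1),\qquad \|x\|_2\ge\frac1{16}\sqrt{\frac hd}\;\|y^1\|_2.$$

The proof is in Appendix A.4. With $d=h$, every assignment of loss at most $\varepsilon M/4$ has ratio $\Omega(1/\varepsilon)$ against $\{y^1,y^2\}$. In particular, insisting on maximum quality can force ratio $\Omega(n_r^{1/3})$. With $d=4$, the theorem shows that our factor $O(\varepsilon^{-1/2})$ for L2Norm is optimal when Maxprob is matched exactly.

Finally, we treat the remaining metrics of [1].

**Theorem 5.** *Let $\varepsilon\in(0,1)$ and $y^1,\dots,y^k\in Y_\Delta\cap X_\varepsilon$. There is $x\in X$ with $\mathrm{Loss}(x)\le(4k+1/\varepsilon)\Delta$ such that, for every $i$ and every $t\ge0$,*

$$\mathrm{Excess}_t(x)\le\frac6\varepsilon\,\mathrm{Excess}_t(y^i),\qquad \mathrm{AvgMaxp}(x)\le\frac{11}{\varepsilon^2}\,\mathrm{AvgMaxp}(y^i),$$

$$\mathrm{Entropy}(x)\ge\frac{\varepsilon}{12}\,\mathrm{Entropy}(y^i),\qquad \mathrm{Support}(x)\ge\frac\varepsilon6\,\mathrm{Support}(y^i).$$

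The proof is in Appendix A.5. It follows Algorithm 1 with two steps that only make the rows more even.

## 6 Conclusion

Randomness guarantees given by symmetric norms can be combined for the sum of their quality costs, up to a factor $O(1/\varepsilon)$ and an extra loss of $\varepsilon M$. This leads to tight worst-case bounds for one-size-fits-all assignments.

Our results are theoretical, and we ran no experiments. The constants are not optimized. The instances of Theorem 3 have score differences of widely varying sizes, so real conferences may behave much better. Two questions remain open: the price when $\alpha$ is exactly an integer, and whether merging is possible under seniority and regional constraints.

## A Missing Proofs in Sections 4 and 5

For a matrix $z$, write $\mathrm{load}_r(z)=\sum_pz_{p,r}$ and $\mathrm{spare}_r(z)=\ell_r-\mathrm{load}_r(z)$. Integrals are oriented, so $\int_b^a=-\int_a^b$.

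### A.1 Proof of Theorem 1

We start with an inequality for a single pair.

**Lemma A.1.** *Let $\tau:[0,\infty)\to[0,1]$ be a nondecreasing step function that eventually equals $1$, and put $g(\xi)=\int_0^\infty(\xi-\tau(\sigma))_+\,d\sigma$ for $\xi\in[0,1]$. Let $\varphi$ be affine, and let $y:\mathbb R\to[\mu,\nu]\subseteq[0,1]$ be a step function. Let $a,b\in\mathbb R$, $\kappa\in(0,1)$ and $b'=b+\frac{\kappa}{1-\kappa}|b|$. Then some $\xi\in[\mu,\nu]$ satisfies*

$$\varphi(\xi)+g(\xi)+\int_b^a(y(s)-\xi)\,ds\ \le\ \max\{\varphi(\mu),\varphi(\nu)\}+\int_b^{b'}y(s)\,ds+\int_{\mathbb R}\big(y(s)-\tau(\kappa|s|)\big)_+ds.$$

**Proof of Lemma A.1:** Let $c$ be the slope of $\varphi$. Put $d=(a-b-c_+)_+$ and $\bar\tau=\min\{\nu,\max\{\mu,\tau\}\}$. Choose $\xi=\bar\tau(d)$ if $d>0$, and $\xi=\mu$ if $d=0$. We split the integral on the left at $b+d$.

We have $a-(b+d)\le c_+$. This difference can be negative only when $d=0$, and then $y\ge\xi$ everywhere. In all cases,

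$$\varphi(\xi)+\int_{b+d}^a(y(s)-\xi)\,ds\le\varphi(\xi)+c_+(\nu-\xi)\le\max\{\varphi(\mu),\varphi(\nu)\}.\tag{3}$$

For $z\in[\mu,\nu]$ and every $\sigma\ge0$,

$$(z-\bar\tau(\sigma))_+=(z-\tau(\sigma))_+-(\mu-\tau(\sigma))_+.\tag{4}$$

Since $\bar\tau$ is nondecreasing, this gives $g(\xi)-g(\mu)=\int_0^d(\xi-\bar\tau(\sigma))\,d\sigma$. Therefore

$$g(\xi)+\int_b^{b+d}(y(s)-\xi)\,ds=g(\mu)+\int_b^{b+d}\big(y(s)-\bar\tau(s-b)\big)\,ds.\tag{5}$$

For $b\le s\le b'$, the last integrand is at most $y(s)$. For $s\ge b'$, we have $\kappa|s|\le\kappa|b|+\kappa(s-b)\le s-b$, so the integrand is at most $(y(s)-\bar\tau(\kappa|s|))_+$. By (4), the right side of (5) is thus at most

$$g(\mu)+\int_b^{b'}y(s)\,ds+\int_{\mathbb R}\big(y(s)-\tau(\kappa|s|)\big)_+ds-\frac2\kappa\, g(\mu).$$

Since $g(\mu)\ge0$, adding (3) proves the lemma. ∎

**Proof of Theorem 1:** The proof does not require $\ell_r$ to be an integer. In (a) we may assume $k\ge2$, since for $k=1$ the input is feasible for the program. In (b) we may assume $D>2$, since otherwise the excess constraints are vacuous.

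Between consecutive points of $T$, each $\mathrm{Excess}_t(y^i)$ is affine in $t$, while $\mathrm{Excess}_t(x)$ is convex. So the constraints on $T$ imply the constraints for all $t\ge t_0$.

Let $L$ be the claimed bound on the loss. For multipliers $\lambda\in\mathbb R_{\ge0}^T$, define

$$g(\xi)=\sum_{t\in T}\lambda_t(\xi-t)_+,\qquad V=\min_{x\in X}\Big\{\mathrm{Loss}(x)+\sum_eg(x_e)\Big\}\ge0.$$

As $X$ is compact and convex, the minimax theorem shows that the program has a feasible point of loss at most $L$, provided that for every $\lambda$

$$V\le L+C\sum_t\lambda_tH(t).\tag{6}$$

We fix $\lambda$ and prove (6) in three steps.

**Step 1: Dual prices.** By linear programming duality, there are $u'_p\in\mathbb R$ and $v'_r\ge0$ with

$$M-V=\max_{z\in[0,1]^m}\Big\{\mathrm{Quality}(z)-\sum_eg(z_e)+\sum_pu'_p\Big(\ell_p-\sum_rz_{p,r}\Big)+\sum_rv'_r\,\mathrm{spare}_r(z)\Big\}.\tag{7}$$

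Let $u_p$ and $v_r\ge0$ be such prices for the problem without a penalty, whose value is $M$. Put

$$c_e=u_p+v_r-S_e,\qquad \varphi_e(\xi)=c_e\xi+(-c_e)_+.$$

Then $\varphi_e\ge0$ on $[0,1]$, and $M=\ell_p\sum_pu_p+\ell_r\sum_rv_r+\sum_e(-c_e)_+$. So every $x\in X$ satisfies

$$\mathrm{Loss}(x)=\sum_e\varphi_e(x_e)+\sum_rv_r\,\mathrm{spare}_r(x).\tag{8}$$

Define the price shifts $a_p=u_p-u'_p$ and $b_r=v'_r-v_r$. Note that $b_r\ge-v_r$. Subtracting (7) from the expression for $M$ gives

$$V=\ell_p\sum_pa_p-\ell_r\sum_rb_r+\sum_e\min_{\xi\in[0,1]}\big\{\varphi_e(\xi)+g(\xi)-(a_p-b_r)\xi\big\}.\tag{9}$$

**Step 2: One input for each price level.** Let $\tau$ take the values $t\in T$ in increasing order, on consecutive intervals of lengths $\lambda_t$, and let it equal $1$ afterwards. Then $g$ has the form required by Lemma A.1.

Fix $\kappa\in(0,1)$ and $s_0\in\mathbb R$, to be chosen in Step 3. For $s\in\mathbb R$, let $y(s)$ be the first input that attains $H(\tau(\kappa|s-s_0|))$. Since $H(1)=0$,

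$$\sum_e\int_{\mathbb R}\big(y_e(s)-\tau(\kappa|s-s_0|)\big)_+ds=\frac2\kappa\sum_t\lambda_tH(t).$$

Every $y(s)$ has row sums $\ell_p$. Splitting each integral at $0$ therefore gives

$$\sum_e\int_{b_r}^{a_p}y_e(s)\,ds=\ell_p\sum_pa_p-\ell_r\sum_rb_r+\sum_r\int_0^{b_r}\mathrm{spare}_r(y(s))\,ds.$$

Substitute this into (9). Then apply Lemma A.1 to each pair, with the origin moved to $s_0$, and with $\mu=\min_iy^i_e$ and $\nu=\max_iy^i_e$. We obtain

$$V\le\sum_i\sum_e\varphi_e(y^i_e)+\frac2\kappa\sum_t\lambda_tH(t)+\sum_rW_r,\tag{10}$$

where

$$W_r=\int_{b_r}^{\,b_r+\frac\kappa{1-\kappa}|b_r-s_0|}\mathrm{load}_r(y(s))\,ds-\int_0^{b_r}\mathrm{spare}_r(y(s))\,ds.$$

**Step 3: The reviewer terms.** In case (a), take $\kappa=\varepsilon$ and $s_0=0$. The first integral in $W_r$ is at most $\varepsilon\ell_r|b_r|$, and every spare capacity is at least $\varepsilon\ell_r$. Hence $W_r\le0$ when $b_r\ge0$. When $b_r<0$, we have $|b_r|\le v_r$, so $k\ge2$ gives

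$$W_r\le v_r\Big(\varepsilon\ell_r+\max_i\mathrm{spare}_r(y^i)\Big)\le v_r\sum_i\mathrm{spare}_r(y^i).$$

Now (8) and (10) give (6).

In case (b), we first show that the prices are concentrated around their median. Let $J$ be a set of $\lceil n_r/2\rceil$ reviewers with the smallest prices $v'_r$, and let $\omega'$ be the largest price in $J$. Put

$$A=\sum_r(v'_r-\omega')_+,\qquad B=\sum_r(\omega'-v'_r)_+.$$

Let $z$ spread every paper uniformly over $J$. Its entries are at most $2/D=t_0<1$, so it pays no penalty in (7). The average price in $J$ is $\omega'-B/|J|\ge0$. We also have $S\ge0$, $N\le n_r\ell_r$ and $n_r/|J|\ge3/2$. So (7) yields

$$M\ge\sum_rv'_r\,\mathrm{spare}_r(z)=\ell_r(n_r\omega'+A-B)-N\Big(\omega'-\frac B{|J|}\Big)\ge\ell_r\Big(A+\frac B2\Big).$$

Thus $\ell_r\sum_r|v'_r-\omega'|\le2M$. The same argument without a penalty gives $\ell_r\sum_r|v_r-\omega|\le2M$ for some $\omega$.

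Take $s_0=\omega'-\omega$ and $\kappa=\varepsilon/(4+\varepsilon)$. Then $\ell_r\sum_r|b_r-s_0|\le4M$ and $\kappa/(1-\kappa)=\varepsilon/4$. So the first integrals in the $W_r$ sum to at most $\varepsilon M$. Since $b_r\ge-v_r$, the second term of $W_r$ is at most $v_r\sum_i\mathrm{spare}_r(y^i)$. Finally, $2/\kappa\le10/\varepsilon$. Again (8) and (10) give (6). ∎

### A.2 Proof of Theorem 2

Let $Y$ be $Y_\Delta$ or $Y_\Delta\cap X_\varepsilon$. We choose at most $k$ inputs from $Y$ and merge them by Theorem 1(b) or 1(a), respectively. This gives the loss bounds. In both cases $C\le10/\varepsilon$ and $t_0\le2/D$.

**(a)** Put $\beta=D^{1/(k+1)}$. For $i=1,\dots,k$, let $y^i$ minimize $\mathrm{Excess}_{\beta^{-i}}$ over $Y$.

Fix $y\in Y$ and $j$, and let $t=\mathrm{Top}_j(y)/j\in[1/D,1]$. Only the $j$ largest entries of $y$ can exceed $t$, so $\mathrm{Excess}_t(y)\le\mathrm{Top}_j(y)$.

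Choose $i\in\{0,\dots,k\}$ with $t\le\beta^{-i}\le\beta t$. Put $t'=\max\{\beta^{-i},t_0\}\le2\beta t$. Then

$$H(t')\le H(\beta^{-i})\le\mathrm{Excess}_{\beta^{-i}}(y)\le\mathrm{Top}_j(y),$$

where the case $i=0$ uses $H(1)=0$. By (1),

$$\mathrm{Top}_j(x)\le jt'+C\,H(t')\le(2\beta+C)\,\mathrm{Top}_j(y).$$

Ky Fan's theorem completes the proof of (a).

**(b)** We use the classical approximation of a convex function by chords [14]. For $\theta\in[0,1]$, let $\psi_y(\theta)=\ln\|y\|_{1/\theta}$. By the standard inequalities between $L_q$ norms, $\psi_y$ is convex, with slopes in $[0,\ln m]$.

Let $\psi=\min_{y\in Y}\psi_y$, and let $\Psi$ be the largest convex function below $\psi$. Then $\Psi=\psi$ at $0$ and $1$, and the slopes of $\Psi$ lie in $[0,\ln m]$. Every point on the graph of $\Psi$ is a convex combination of at most two points on the graph of $\psi$.

Let $K=\lfloor(k+2)/3\rfloor\ge k/3$. Mark the points $0,\frac1K,\dots,1$. For $i=1,\dots,K-1$, also mark a minimizer of $\psi(\theta)-\frac{i\ln m}{K}\theta$. At this minimizer $\Psi=\psi$, and $\frac{i\ln m}K$ is a subgradient of $\Psi$. Consecutive marks are at most $1/K$ apart, and between them the slope of $\Psi$ varies by at most $(\ln m)/K$. So the chord between them exceeds $\Psi$ by at most

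$$\frac{\ln m}{4K^2}\le\frac{3\ln m}{k^2}.$$

Express each marked point of $\Psi$ through one or two points of $\psi$. For each of these, take as an input some $y\in Y$ that attains $\psi$ there. The mark $1$ needs no input, since all assignments have the same $L_1$ norm. We use at most $1+2(K-1)+(K-1)\le k$ inputs.

By (2), the convex function $\psi_x-\ln(12/\varepsilon)$ is at most $\psi$ at the chosen points. It is therefore at most $\Psi$ at every mark, and lies below the chords. Hence $\psi_x\le\psi+\ln(12/\varepsilon)+3\ln m/k^2$ on $[0,1]$. ∎

### A.3 Proof of Theorem 3

Both instances have groups $j=0,\dots,k$. Group $j$ has $n_j$ papers and $n_j$ reviewers, divided into subject areas of $d_j$ papers and $d_j$ reviewers. A pair within an area of group $j$ has score $1/n_j$, and all other pairs have score $0$. There is also a pool of $n\ge\sum_jn_j$ further reviewers. Thus $M=k+1$ and $n_r\le2n$.

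Let $z^j$ match uniformly within the areas of group $j$ and vanish elsewhere. It has $n_jd_j$ entries equal to $1/d_j$. Let $y^i$ use $z^j$ for every $j\ne i$, and spread the papers of group $i$ uniformly over the pool. Then $y^i\in Y_1\cap X_{1/2}$.

Suppose $\mathrm{Loss}(x)\le\alpha$. Then some group $i$ keeps at least a fraction $1-\frac\alpha{k+1}$ of its mass within its areas. Averaging these entries and deleting all others cannot increase a symmetric norm. So every symmetric norm satisfies

$$\|x\|\ge\Big(1-\frac\alpha{k+1}\Big)\|z^i\|.$$

It remains to find a norm in which $y^i$ is much smaller than $z^i$.

**(a)** Take $n_j=d_j=w^j$ and $n=w^{k+1}$, and use $\mathrm{Top}_{w^{2i}}$. Its value on $z^i$ is $w^i$. In $y^i$, the groups before $i$ have total mass at most $2w^{i-1}$, and all other entries are at most $w^{-i-1}$. So its value on $y^i$ is at most $3w^{i-1}$.

**(b)** Put $K=k+1$, and take $d_j=w^{j^2}$, $n_j=w^{2Kj-j^2}$ and $n=w^{K^2}$. Then $d_j$ divides $n_j$, and $\sum_jn_j=n\sum_jw^{-(K-j)^2}\le n$.

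Use the $L_q$ norm with $1/q=i/K$. We have $\|z^j\|_q=w^{i^2-(i-j)^2}$. The rows of group $i$ in $y^i$ have norm $\|z^i\|_q\,(d_i/n)^{1-i/K}$. This is at most $\|z^i\|_q/w$, because $(K^2-i^2)(K-i)/K\ge1$. By the triangle inequality,

$$\|y^i\|_q\le\|z^i\|_q\Big(\frac1w+2\sum_{s\ge1}w^{-s^2}\Big)\le\frac5w\,\|z^i\|_q.\qquad∎$$

### A.4 Proof of Theorem 4

Let $\ell_p=1$, $\ell_r=h+1$ and $n=h(h+1)$. There are paper sets $P_0,\dots,P_h$ of size $hn$ and reviewer sets $R_0,\dots,R_{h+1}$ of size $n$. Two kinds of pairs have score $1$:

- **Stay pairs.** Each paper of $P_0$ is joined to one reviewer of $R_0$, with $h$ papers per reviewer. For $1\le i\le h$, all of $P_i\times R_i$ are stay pairs.
- **Shift pairs.** For $0\le i\le h$, a biregular graph joins each paper of $P_i$ to $d$ reviewers of $R_{i+1}$.

Let $y^1$ spread each paper uniformly over its stay pairs, and let $y^2$ do the same over its shift pairs. Both have loads at most $h$ and quality $M=(h+1)hn$.

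Let $j=(h+1)hnd$ be the number of shift pairs. Then

$$\mathrm{Top}_j(y^1)\le hn+j/n\le2hn,\qquad \|y^1\|_2^2=hn+h^2\le2hn.$$

Let $x$ be as in the theorem. Consider the mass $(i+1)hn$ of the papers in $P_0\cup\dots\cup P_i$. At most $\varepsilon M/4=hn/4$ of it lies on pairs of score $0$. At most $hn/4$ lies on the stay pairs of $P_0$, since $\mathrm{Maxprob}(x)\le1/4$. At most $i(h+1)n$ goes to $R_1\cup\dots\cup R_i$. The rest, which is at least $(h/2-i)n$, lies on the shift pairs of $P_i$.

Summing over $0\le i\le h/2$, the shift pairs carry mass at least $h^2n/8$. Hence $\mathrm{Top}_j(x)\ge h^2n/8$. By the Cauchy–Schwarz inequality,

$$\|x\|_2^2\ge\frac{(h^2n/8)^2}{j}\ge\frac{h^2n}{128\,d}.$$

Comparing with the bounds for $y^1$ proves both claims. ∎

### A.5 Proof of Theorem 5

Put $\delta=\varepsilon/3$, $\mu_e=\min_iy^i_e$ and $\nu_e=\max_iy^i_e$. Each of three steps uses a $\delta$ fraction of the reviewer capacity.

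**Step 1: Merging.** Apply Theorem 1(a) with parameter $\delta$ to the instance with capacity $(1-2\delta)\ell_r$. This is allowed because $1-3\delta\le(1-\delta)(1-2\delta)$. That instance has maximum quality $M'\le M$, so the output $x^0$ satisfies

$$\mathrm{Quality}(x^0)\ge\sum_i\mathrm{Quality}(y^i)-(k-1)M'\ge M-k\Delta.$$

It also satisfies the claimed excess bound. The next two steps never increase any $\mathrm{Excess}_t$.

**Step 2: Entropy and support.** For $t\in[0,1]$, define

$$F_t(x)=\sum_e\big(\min\{x_e,t\}-tx_e\big)=(1-t)N-\mathrm{Excess}_t(x).$$

Each summand is nonnegative and concave in $t$, and $F_t(x)/t$ is nonincreasing. Moreover,

$$\mathrm{Entropy}(x)=\int_0^1\frac{F_t(x)}t\,dt,\qquad \mathrm{Support}(x)=N+\lim_{t\downarrow0}\frac{F_t(x)}t.\tag{11}$$

Start from $x=x^0$. Let $t$ run in increasing order through the input entries in $(0,\frac12)$ and then $\frac12$. In round $t$, use the following terms.

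- A reviewer is *full* if the transfers so far have brought it a total of $\delta\ell_r$.
- A pair $e$ is a *donor* if $x_e>\max\{t,\mu_e\}$.
- A pair $e$ is a *recipient* if $x_e<\min\{t,\nu_e\}$ and its reviewer is not full.

While some paper has both a donor and a recipient, transfer mass from the donor to the recipient until one of them loses its status. No new donors or recipients appear within a round, so the round ends. A transfer moves two entries towards each other without crossing, so it increases no excess.

Consider the end of round $t$, an input $y$, and a paper $p$. If $p$ has no donor, then $(x_{p,r}-t)_+\le(y_{p,r}-t)_+$ for all $r$. If $p$ has no recipient, then $x_{p,r}\ge\min\{y_{p,r},t\}$ for all $r$ that are not full. The row sums of $x$ and $y$ agree, so in either case

$$\sum_r\min\{y_{p,r},t\}\le\sum_r\min\{x_{p,r},t\}+\sum_{r\text{ full}}y_{p,r}.$$

An entry that has received mass stays at most the current threshold, so it never donates afterwards. Each full reviewer therefore contributes at least $(1-t)\delta\ell_r\ge\delta\ell_r/2$ to $F_t(x)$. Summing over papers gives

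$$F_t(y)\le\Big(1+\frac{2(1-3\delta)}\delta\Big)F_t(x)\le\frac2\delta F_t(x).$$

Later rounds preserve this inequality. Between consecutive thresholds, $F_t(y)$ is affine and $F_t(x)$ is concave. So the result $x^1$ of this step satisfies the inequality on all of $[0,\frac12]$. Since $F_t(y)/t$ is nonincreasing, at least half of $\mathrm{Entropy}(y)$ in (11) comes from that interval. The bounds for Entropy and Support follow.

The loads of $x^1$ are at most $(1-\delta)\ell_r$. Each entry $x^1_e$ lies between the smallest and the largest of $x^0_e,y^1_e,\dots,y^k_e$.

**Step 3: Average maximum probability.** Let $y$ be the input with the smallest AvgMaxp. For each paper $p$ with $\max_ry_{p,r}\le\frac12$, set

$$x_{p,r}=\min\{Q_p,(1+\delta)x^1_{p,r}\},$$

where $Q_p\le\max_rx^1_{p,r}$ is chosen so that the row sum is $\ell_p$. Leave the other rows as in $x^1$. Then $x\in X$.

A changed row has no excess at $t\ge Q_p$. For $t<Q_p$, it satisfies $\min\{x_{p,r},t\}\ge\min\{x^1_{p,r},t\}$. So no excess increases, and the bounds from Steps 1 and 2 still hold.

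For a changed row, the inequality $(z-Q)_+\le z^2/(4Q)$ gives

$$\delta\ell_p=\sum_r\big((1+\delta)x^1_{p,r}-Q_p\big)_+\le\frac1{2Q_p}\sum_r(x^1_{p,r})^2.$$

By Lemma 3.1,

$$\|x^1\|_2^2\le\frac2\delta\|y\|_2^2\le\frac{2\ell_p}\delta\sum_p\max_ry_{p,r}.$$

So the values $Q_p$ sum to at most $\delta^{-2}\sum_p\max_ry_{p,r}$. An unchanged row has maximum at most $1\le2\max_ry_{p,r}$. The AvgMaxp ratio is therefore at most $9/\varepsilon^2+2\le11/\varepsilon^2$.

**The loss.** We use (8) for the original instance. Every pair satisfies

$$\varphi_e(x_e)\le2\max\{\varphi_e(x^0_e),\varphi_e(y^1_e),\dots,\varphi_e(y^k_e)\}.$$

In an unchanged row, this holds because $\varphi_e$ is affine. In a changed row with $c_e\ge0$, it follows from $x_e\le2x^1_e$. In a changed row with $c_e<0$, we have $y_e\le\frac12$, so $\varphi_e(x_e)\le|c_e|\le2\varphi_e(y_e)$.

Hence $\sum_e\varphi_e(x_e)\le4k\Delta$. The reviewer terms of (8) total at most $\ell_r\sum_rv_r\le\mathrm{Loss}(y^1)/\varepsilon\le\Delta/\varepsilon$. ∎
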